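# The Price of Asymmetry in Streaming k–Center

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study k–Center on data streams when distances obey the triangle inequality but are not symmetric. With symmetric distances, one pass and $O(k)$ stored points give a constant factor. We show that without symmetry every center costs a pass. For memory $n^\epsilon$ with $\epsilon$ small, $k$ passes are necessary and sufficient for a bounded approximation ratio. With exactly $k$ passes, the best ratio is $\Theta(1/\epsilon)$ for one center and $2^{\Theta(1/\epsilon)}$ for each fixed $k\ge2$. The gap persists for every fixed number $p\ge k$ of passes, where the ratios are $\Theta(1+1/(p\epsilon))$ and $\exp((1/\epsilon)^{\Theta(1/p)})$. A ratio independent of $\epsilon$ takes $\Theta(1/\epsilon)$ passes. The lower bounds hold for randomized algorithms in the distance-oracle model, even if every stored point may be opened as a center.

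**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Asymmetric k-center, streaming, pass complexity

## 1. INTRODUCTION

A streaming algorithm reads a large input a few times and keeps only a small part of it. For clustering in metric spaces, this restriction has turned out to be mild. Charikar *et al.* [5] approximate k–Center within a constant factor in one pass, storing $O(k)$ points. For k–Median, Guha *et al.* [10] obtained a ratio of $2^{O(1/\epsilon)}$ with memory $n^\epsilon$, losing a constant factor at each of $1/\epsilon$ levels. Charikar, O'Callaghan and Panigrahy [6] then removed this loss, reaching a constant ratio in one pass with $k\,\mathrm{polylog}\,n$ memory.

One algorithm in [6] stands apart. It handles k–Median with *asymmetric* distances, such as travel times, and it takes logarithmically many passes and opens extra centers. A directed triangle inequality is assumed there, but the analysis never uses it. The objective for which that inequality is known to help offline is k–Center [15, 2]. This suggests a question that we have not found in the literature: *what is the directed triangle inequality worth in a stream? How many passes does it take to find exactly $k$ good centers, and can the level-by-level loss again be removed?*

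The input is a sequence $X$ of $n$ points with distances $d\ge0$ satisfying $d(x,x)=0$ and $d(x,z)\le d(x,y)+d(y,z)$. Write $d(C,x)=\min_{c\in C}d(c,x)$. We seek $C\subseteq X$ with $|C|\le k$ that minimizes the radius $\max_x d(C,x)$, and we call the minimum OPT.

We use the distance-oracle model (see [9]). A point can be stored only when it arrives. The oracle reports distances among the stored points and the arriving one, and the output must consist of stored points. The input is fixed in advance, $n$ is known, and every pass has the same order. As in [6], the range of distances is known: nonzero distances lie in $[1,\Delta]$, and we take $\Delta\le n^{O(1)}$. Our algorithms are charged for points and for auxiliary words. Our lower bounds charge only for points and allow unlimited computation.

**Our Results:** For $0<\epsilon<1$, let $\alpha(k,p,\epsilon)$ be the infimum of the ratios achievable with probability $2/3$, for all large $n$, using $p$ passes and memory $n^\epsilon$. For fixed $k$ and $p$ and sufficiently small $\epsilon$, we prove the following.

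| Centers | Passes | $\alpha(k,p,\epsilon)$ | Theorems |
|---|---|---|---|
| $k=1$ | $p\ge1$ | $\Theta(1+1/(p\epsilon))$ | 1, 6 |
| $k\ge2$ | $p<k$ | $\infty$ | 5 |
| $k\ge2$ | $p=k$ | $2^{\Theta(1/\epsilon)}$ | 2, 7 |
| $k\ge2$ | $p\ge k$ | $\exp\big((1/\epsilon)^{\Theta(1/p)}\big)$ | 2, 3, 7 |

Thus a loss of the form $2^{\Theta(1/\epsilon)}$, which [6] eliminated for metric k–Median, is the true answer here. It appears as soon as there are two centers.

The first row holds for all $p$ and $\epsilon$, with absolute constants. The constants in the last two rows depend on $k$, and we do not determine them. The last row means $(1/\epsilon)^{1/p}\le\log_2\alpha\le(1/\epsilon)^{6k^2/p}$.

We also settle the number of passes needed for a constant ratio (Theorems 4 and 6). It is $\Theta(1/\epsilon)$ with memory $n^\epsilon$, and $\Theta(\log n/\log\log n)$ when $k$ and the memory are polylogarithmic. With $O(k/\epsilon)$ passes the ratio falls to $2+\delta$, which symmetric instances allow in one pass [12, 9].

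Our algorithms *climb*: they replace stored points by a newcomer that is close to all of them. Each replacement adds error, so we arrange that chains of replacements have length $O(1/\epsilon)$. When $k=1$, the optimal center is close to everything and is never refused, so the errors simply add up. When $k\ge2$, an optimal center may be refused, and the climb may later drift into its cluster. To prevent this, a refusal at one level needs a margin exceeding the total drift at all higher levels. The margins then grow geometrically. Our main lower bound shows that no algorithm avoids this growth.

**Related Work:** In polynomial time, asymmetric k–Center can be approximated within $O(\log^*n)$ [15] and $O(\log^*k)$ [2], and Chuzhoy *et al.* [7] proved matching hardness. We know of no earlier streaming bounds for it. Streaming set cover has a well-developed theory of passes (see Assadi and Sundaresan [3]). There, however, each set arrives with its elements, and memory is typically at least linear in the universe.

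The closest work concerns skylines. When $\mathrm{OPT}=0$, our problem is to find the maximal elements of a preorder. Das Sarma *et al.* [8] and Chan and Rahul [4] find maximal elements in $O(\log n)$ passes with randomization, and [4] proves lower bounds for deterministic algorithms. Climbing comes from that setting, where transitivity makes it free of error. Errors that add up over the levels of a tournament appear in the work of Ajtai *et al.* [1] on imprecise comparisons.

Hierarchies of buffers and nested multi-pass hard inputs go back to Munro and Paterson [13]. Section 3.3 adapts the sampling procedure of [6], which is also related to sample-and-prune [11].

## 2. ASYMMETRIC 1–CENTER ON STREAMS

We start with tools used by all our algorithms. Say that $C$ *reaches* a point $x$ within $\rho$ if $d(C,x)\le\rho$, and reaches a set if it reaches each member. Fix an optimal solution $O$. A center $o\in O$ *serves* $x$ if $d(o,x)\le\mathrm{OPT}$.

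Each algorithm runs in parallel for the $O(\log n)$ guesses $r\in\{0,1,2,4,\dots\}$ up to $2\Delta$. We analyze a guess with $\mathrm{OPT}\le r\le2\,\mathrm{OPT}$. A run that exceeds its stated size bounds is abandoned. The runs return a combined set $T$, and we output the best $k$ centers for the instance $T$. This takes polynomial time for fixed $k$.

**FACT 1.** *If $T$ reaches $X$ within $\rho$, the output has radius at most $2\rho+\mathrm{OPT}$.*

PROOF. For each $o\in O$, pick a point of $T$ that reaches it within $\rho$. These points reach $X$ within $\rho+\mathrm{OPT}$. So the output reaches $T$ within $\rho+\mathrm{OPT}$, and $T$ reaches $X$ within $\rho$. □

### 2.1 Ladders

An *item* is a set of points with a distinguished *head*; often it is a single point. A *ladder* with base $b$ has rungs $0,1,2,\dots$, which hold items or blanks. An entry is *fed* to the ladder by placing it on rung 0. When a rung has $b$ entries, it is emptied, and its newest item is placed on the next rung. If it had no item, a blank is placed there instead.

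Every placement receives a *tolerance*. A point $y$ *passes* the ladder if it reaches each item now on the ladder within that item's tolerance. An item is fed only if its head passes.

**FACT 2.** *When an item is discarded from a rung, the head of the promoted item reaches it within its tolerance.*

This holds because the promoted item was fed while the discarded one was on that rung.

**LEMMA 1.** *Suppose all tolerances equal $r$ and fewer than $b^h$ entries have been fed. A point that passes the ladder reaches every item fed so far within $hr$.*

PROOF. Only rungs $0,\dots,h-1$ have been used. By Fact 2, the points now on the ladder reach every item fed within $(h-1)r$. □

### 2.2 Sampling and replay

**LEMMA 2.** *Suppose a pass generates items adaptively, and each item then receives a fresh coin that succeeds with probability $\pi$. Suppose the pass ends with a set $F\subseteq X$ of at most $w$ points that reaches all successful items within $\rho$. With probability at least $1-n^{-2}$, at most $(2w+2)\ln n/\pi$ items are not reached by $F$ within $\rho$.*

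PROOF. Let $M$ be the least integer above this bound, and fix a possible value of $F$. The probability that $M$ items unreached by this set appear, and that the first $M$ of them all fail, is at most $(1-\pi)^M\le n^{-2w-2}$. There are at most $n^{2w}$ possible values. □

Later passes will *replay* earlier ones with the same coins. To store the coins we use Nisan's generator [14]. For $S\ge\log n$, it stretches $O(S\log n)$ random bits to $n$ blocks of $S$ bits, in space $O(S\log n)$. It fools, with error $2^{-S}$, every automaton with $2^S$ states that reads the blocks once.

Our failure events are of two kinds: the event for a fixed $F$ in Lemma 2, and a count of successes exceeding a bound. Once the input and the seeds of earlier passes are fixed, each is recognized by an automaton that records the current ladders and a few counters. So one seed per pass suffices. This costs a polylogarithmic factor in memory and a factor 2 in the failure bounds. From now on we treat the coins as independent.

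### 2.3 The algorithm

Let $b=\lceil n^{\epsilon/2}\rceil$ and $h=\lceil2/(p\epsilon)\rceil+1$.

**ONE-CENTER** (stream $X$, guess $r$)

1. $Y_1\leftarrow X$.
2. For $i=1,\dots,p$, make a pass with a new ladder whose tolerances are all $r$:
   - (a) Call $y\in Y_i$ *eligible* if it passes the ladder on arrival. Feed each eligible point with probability $\pi_i=\min(1,\,4\ln n/n^{1-i/p})$.
   - (b) Let $t_i$ be the last point fed, if any. Let $Y_{i+1}$ be the set of eligible points not reached by $t_i$ within $hr$.
3. Return the points $t_i$.

The sets $Y_i$ are not stored. Membership is decided on arrival by replaying the earlier passes.

**THEOREM 1.** $\alpha(1,p,\epsilon)=O(1+1/(p\epsilon))$.

PROOF. We show by induction that, with high probability, $|Y_i|\le n^{1-(i-1)/p}$. Given this bound, pass $i$ feeds $O(n^{1/p}\log n)<b^h$ points, by a Chernoff bound. By Lemma 1, $t_i$ reaches all of them within $hr$. Lemma 2 then gives the bound on $Y_{i+1}$. If $\pi_i=1$, then $Y_{i+1}$ is in fact empty, and this is the case for $i=p$.

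So the optimal center $o$ lies in $Y_i\setminus Y_{i+1}$ for some $i$. It passes every ladder, hence $d(t_i,o)\le hr$. Thus $t_i$ reaches $X$ within $(h+1)r$, and Fact 1 gives ratio $4h+5$. The memory is $n^{\epsilon/2+o(1)}$. □

## 3. ALGORITHMS FOR ASYMMETRIC K–CENTER

### 3.1 One pass per center

With several centers, an optimal center can fail to pass the ladder. We choose the tolerances at random, so that a center which fails does so by a margin that later drift cannot erase.

Let $b=\lceil n^{\epsilon/(k+2)}\rceil$, $h=\lceil(k+2)/\epsilon\rceil$, $D=(k+1)^h$ and $\beta=1/(2k^2bh)$. For $0\le i<h$, put $M_i=(k+1)^{h-1-i}r$.

**CLIMB** (nonempty $Y\subseteq X$, guess $r$)

1. When $y$ arrives, feed it if $y\in Y$ and $y$ passes the ladder. Otherwise feed a blank.
2. Give each placement on rung $i<h$ tolerance $aM_i$, with $a$ drawn afresh. Each of $0,\dots,k-1$ has probability $\beta$, and $a=k$ otherwise.
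3. After the stream ends, feed blanks until $b^h$ entries have been fed. Return the point $t$ on rung $h$.

**LEMMA 3.** *With probability at least $\beta^k/2$, every $o\in O\cap Y$ with $d(o,t)\le r$ satisfies $d(t,o)\le Dr$.*

PROOF. Suppose $w$ is placed on rung $i$ with tolerance $aM_i$. Since $\sum_{j>i}kM_j=M_i-r$, Fact 2 gives
$$d(t,w)\le(a+1)M_i-r.\tag{1}$$
In particular, $t$ reaches every point fed within $Dr$. Say that this placement *settles* $o\in O$ if $d(o,w)>(a+1)M_i$. By (1), a settled center has $d(o,t)>r$. It therefore suffices that every center which is never settled passes the ladder on arrival.

Call a placement *critical* if it is on the ladder when some member of $O$ arrives. Every arrival feeds exactly one entry, so criticality depends only on the positions of $O$ in the stream. There are at most $kbh$ critical placements.

At each critical placement of a point $w$ on a rung $i$, we define a desired value of $a$ before it is drawn.

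- If all unsettled centers have $d(o,w)\le kM_i$, the desired value is $k$.
- Otherwise, it is some $a\in\{0,\dots,k\}$ for which no unsettled center has $d(o,w)\in(aM_i,(a+1)M_i]$. Such a value exists, since there are $k+1$ disjoint intervals.

In both cases, if the desired value is drawn, every center that remains unsettled reaches $w$ within the tolerance. In the second case at least one center becomes settled, so that case occurs at most $k$ times. Hence all desired values are drawn with probability at least $\beta^k(1-k\beta)^{kbh}\ge\beta^k/2$. □

**THEOREM 2.** $\alpha(k,k,\epsilon)=O\big((k+1)^{\lceil(k+2)/\epsilon\rceil}\big)$.

PROOF. Start with $T=\emptyset$. In pass $i$, let $Y=\{x:d(T,x)>(D+i)r\}$. Run $\lceil4\beta^{-k}\ln n\rceil$ independent copies of **CLIMB** on $Y$, and add their outputs to $T$ after the pass. The memory is $b^{k+1}n^{o(1)}\le n^\epsilon$.

We claim that after pass $i$, the set $T$ reaches at least $\min(i,|O|)$ optimal centers within $(D+i)r$. This is clear if $Y$ is empty. Otherwise, with high probability some copy satisfies Lemma 3. Let $t\in Y$ be its output, and let $o$ serve $t$.

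Before the pass, $d(T,o)>(D+i-1)r$, so $o$ has not yet been counted. If $o\notin Y$, then $d(T,o)\le(D+i)r$. If $o\in Y$, then $d(t,o)\le Dr$. This proves the claim.

After $k$ passes, $T$ reaches $X$ within $(D+k+1)r$, and Fact 1 applies. □

### 3.2 Using more passes

Fix an integer $q\ge1$, a constant $0<\eta\le1/2$ and a radius $R$. Let $Y\subseteq X$ be a nonempty set whose membership can be tested on arrival. We will find a small set $T$ such that each $y\in Y$ is either reached by $T$ or is far from some point of $T$. Put
$$b=\lceil n^{\eta/(10q)}\rceil,\quad h=\lfloor10q/\eta\rfloor+1,\quad g=\lceil(10/\eta)^{1/q}\rceil,\quad \Gamma=(h+1)^g.$$
Note that $b^h>n$ and $g\ge2$.

A *schedule* of length $N$ and width $w$ cuts $Y$ into at most $N$ consecutive *epochs*. It gives each epoch a *target*, a set of at most $w$ points of $Y$, which the algorithm holds throughout that epoch. Write $W(y)$ for the target of the epoch containing $y$. One pass turns a schedule into a much shorter one.

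**COMPRESS** (schedule of length $N$ and width $w$, radius $\rho\ge R$)

1. Let $B=\lceil N^{1/g}\rceil$. Start $g$ ladders, where ladder $j$ has all tolerances $r_j=(h+1)^{j-1}\rho$.
2. In each epoch, take the first point $y$, if any, that passes all the ladders. Form the item $\{y\}\cup W(y)$ with head $y$.
3. Feed this item to ladder $g$. Whenever it is fed to a ladder $j>1$, feed it also to ladder $j-1$ with probability $1/B$.
4. Return the last item $F$.

By Lemma 1, $F$ reaches every item fed to ladder $j$ within $hr_j$. Call an item *suspicious* if it was fed to ladder 1, or if it was fed to some ladder $j>1$ and $F$ does not reach it within $hr_{j-1}$.

The expected number of items of the first kind is at most $B$. Lemma 2 bounds those of the second kind for each $j$. So with probability $1-O(n^{-2})$, there are $O(Bw\log n)$ suspicious items.

Knowing $F$, a replay can recognize suspicious items as they are fed. The new schedule starts an epoch immediately after each of them, and its target is the set of all points then on the ladders. The first epoch has an empty target. This schedule has length $O(N^{1/g}w\log n)$ and width at most $gbh(w+1)$. Write $W'(y)$ for its targets.

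**LEMMA 4.** *If $y\in Y$ reaches $F$ within $R$ and reaches $W'(y)$ within $\rho$, then $F$ reaches $W(y)$ within $\Gamma\rho-R$.*

PROOF. If the old epoch of $y$ produced an item, then $F$ reaches $W(y)$ within $hr_g\le\Gamma\rho-R$.

Otherwise $y$ failed some ladder $j$, because of a point $x$ with $d(y,x)>r_j\ge\rho$. If $j>1$, then $d(F,x)>r_j-R\ge hr_{j-1}$. So the item on ladder $j$ containing $x$ is suspicious, whatever $j$ is. It has been on that ladder ever since it was fed, so it was there when the new epoch of $y$ began. Thus $x\in W'(y)$, a contradiction. □

**LEMMA 5.** *In $q+1$ passes and memory $n^\eta$, with probability $1-O(n^{-2})$, we can find $T\subseteq Y$ such that each $y\in Y$ has $d(T,y)\le\Gamma^qR$ or has $d(y,t)>R$ for some $t\in T$.*

PROOF. In schedule 1, each point is its own epoch and $W_1(y)=\{y\}$. For $i=1,\dots,q$, apply **COMPRESS** to schedule $i$ with radius $\rho_i=\Gamma^{q-i}R$. This gives a set $F_i$ and schedule $i+1$, with targets $W_{i+1}$. In one more pass, store all targets of schedule $q+1$. Let $T$ be the union of these targets and the sets $F_i$.

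All widths are $O(b^q)=O(n^{\eta/10})$. The lengths satisfy $N_{i+1}\le N_i^{1/g}n^{\eta/10+o(1)}$, so $N_{q+1}\le n^{3\eta/10+o(1)}$. The memory is therefore $n^{4\eta/10+o(1)}$.

Suppose $y$ reaches all of $T$ within $R$. Then it reaches $W_{q+1}(y)$ within $\rho_q$. If it reaches $W_{i+1}(y)$ within $\rho_i$, then by Lemma 4 the set $F_i$ reaches $W_i(y)$ within $\Gamma\rho_i-R$. Consequently $y$ reaches $W_i(y)$ within $\Gamma\rho_i=\rho_{i-1}$. Descending to $i=1$ shows that $F_1$ reaches $W_1(y)=\{y\}$ within $\Gamma^qR$. □

**THEOREM 3.** *Let $p\ge3k^2$ and $q=\lfloor p/k^2\rfloor-2$. Then $\log\alpha(k,p,\epsilon)=O_{k,p}(\epsilon^{-1/q}\log(2/\epsilon))$.*

PROOF. Take $\eta=\epsilon/(2k)$, $R=kr$ and $D=\Gamma^q$. Start with $T=\emptyset$, and repeat the following phase $k$ times.

1. In one pass, find $t_0$ with $d(T,t_0)>(D+1)R$. Stop if there is none. Let $L_0=\{t_0\}$.
2. For $i=0,\dots,k-1$, apply Lemma 5 in parallel to the sets $Y_t=\{y:d(y,t)\le r\}$ for $t\in L_i$. Let $L_{i+1}$ be the union of the outputs.
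3. Add all the sets $L_i$ to $T$.

This takes $k(1+k(q+1))\le p$ passes and memory $n^{\epsilon/2+o(1)}$. With high probability, all applications of Lemma 5 succeed.

We claim that after a phase, $T$ reaches within $DR$ some $o\in O$ with $d(o,t_0)\le R$. Suppose not. We construct $t_i\in L_i$ with $d(t_{i+1},t_i)\le r$, and we let $o_i$ be a center serving $t_i$. For $i<k$ we have $o_i\in Y_{t_i}$ and $d(o_i,t_0)\le(i+1)r\le R$. So $o_i$ is not reached, and Lemma 5 supplies $t_{i+1}\in Y_{t_i}$ with $d(o_i,t_{i+1})>kr$.

For $i<j\le k$, on the other hand, $d(o_j,t_{i+1})\le(j-i)r\le kr$. Thus $o_0,\dots,o_k$ are distinct, which is impossible.

The center given by the claim was not reached within $DR$ before the phase, by the choice of $t_0$. So at the end $T$ reaches $X$ within $(D+1)R$. Fact 1 gives ratio $O(k(h+1)^{gq})$. □

For $p\ge6k^2$ we have $1/q\le2k^2/p$. Using Theorem 2 for smaller $p$, we obtain the upper bound in the last row of the table.

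### 3.3 A constant factor

Here $k$ need not be fixed, and the nonzero guesses $r$ are powers of $1+\delta/2$. For an integer $b\ge2$, put $\tau=\lceil32b\ln n\rceil$.

**COVER** (stream $X$, guess $r$)

Start with $T=\emptyset$, and perform $\lfloor\log_bn\rfloor+1$ rounds:

1. In one pass, draw $2kb\tau$ independent uniform samples from $Y=\{x:d(T,x)>r\}$. Stop if $Y$ is empty.
2. In a second pass, whenever the arriving point reaches at least $\tau$ remaining samples within $r$, add it to $T$ and delete those samples.

**THEOREM 4.** *For fixed $\delta>0$, ratio $3+\delta$ is achievable in $O(\log_b n)$ passes with memory $kb^2\,\mathrm{polylog}\,n$, for every $k$ and $2\le b\le n$. For fixed $k$, ratio $2+\delta$ is achievable in $O(k/\epsilon)$ passes with memory $n^\epsilon$.*

PROOF. A round adds at most $2kb$ points. Afterwards each optimal center reaches fewer than $\tau$ remaining samples, so fewer than $k\tau$ remain.

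Fix a set of at most $2kb$ points that leaves more than $|Y|/b$ points of $Y$ unreached. By a Chernoff bound, it leaves fewer than $k\tau$ samples with probability at most $e^{-k\tau/4}\le n^{-8kb}$. There are at most $n^{4kb}$ such sets. So with high probability each round divides $|Y|$ by at least $b$, and finally $T$ reaches $X$ within $r$. Fact 1 gives the first statement.

For the second, take $b=\lceil n^{\epsilon/(3k)}\rceil$ and evaluate every set of at most $k$ points of $T$ in one more pass. One of them has radius at most $r+\mathrm{OPT}$. □

## 4. LOWER BOUNDS

Suppose the algorithm stores at most $s$ points. We construct random inputs with $\mathrm{OPT}\le1$ such that, with probability at least $4/5$, some point $z$ has $d(x,z)=\Delta$ for every point $x$ stored at the end. We then say that *ratio $\Delta$ is forced*. By averaging, it suffices to treat deterministic algorithms.

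An input can be padded to any greater length. Append new points, let every distance into a new point be 0, and let every distance from a new point to an original one be $\Delta$.

Each proof considers a *reference run*, in which the oracle's answers ignore part of the input's randomness. These answers may be inconsistent across passes; in that case the algorithm may behave in any fixed way that respects its memory bound. Two points *meet* if both are stored, or if one is stored when the other arrives. If every pair that meets in the reference run receives its true distances, then by induction the real run is identical to the reference run.

### 4.1 Fewer than k passes

The stream consists of segments $A_k,A_{k-1},\dots,A_1$ in that order, where $A_l=[B]^{l-1}$. Independently for each $l$, choose a uniform secret $o_l\in A_l$. The *rank* of $y\in A_l$ is one plus the length of its common prefix with $o_l$. So $o_l$ is the only point of rank $l$ in $A_l$.

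Put $d(o_l,y)=1$ for each $y\ne o_l$ of rank $l$. All other distances between distinct points are $\Delta$. No two unit arcs are consecutive, so the triangle inequality holds. The secrets form a solution of radius 1.

**THEOREM 5.** *If $p<k$ and $n\ge2(10p^2s)^p$, then ratio $\Delta$ is forced for every $\Delta\ge1$. Hence $\alpha(k,p,\epsilon)=\infty$ for $\epsilon<1/p$.*

PROOF. We may assume $k=p+1$. Take $B=10p^2s$. In pass $i$, the reference oracle answers 1 on the pairs $(o_l,y)$ with $l\le i$ and $\min(\mathrm{rank}(y),i)=l$. On all other pairs of distinct points it answers $\Delta$. This uses only the first $i-1$ digits of each secret.

Call the run *lucky* if, in some pass $i$, a point of rank above $i$ is stored just after its segment ends. The run through pass $i$ is independent of the $i$th digits. So each pass and segment contributes probability at most $s/B$, and the total is at most $1/10$.

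Suppose the run is not lucky. A wrong answer in pass $i$ concerns a pair $(o_l,y)$ where $l\ge i$, the rank of $y$ exceeds $i$, and $y$ lies in an earlier segment than $o_l$. The point $o_l$ has rank at least $i$, so it is not stored at the start of the pass. By the time it arrives, $y$ has been dropped. Thus the pair does not meet, and the two runs coincide.

After pass $k-1$ the point $o_k$ is not stored, and every other point is at distance $\Delta$ from it. □

The same proof works with 0 in place of 1, and then the k–Median optimum is zero. So for $k=\lceil\log n\rceil$ and polylogarithmic memory, the $O(\log n)$ passes that [6] spends on zero distances are optimal up to a factor $O(\log\log n)$.

### 4.2 A linear loss for one center

Let $\Delta\ge2$ be an integer, $H=p\Delta$ and $B=10pHs$. The stream is $[B]^H$ in lexicographic order, and $z$ is a uniform secret point. Let $c(x,y)$ be the length of the common prefix of $x$ and $y$, and put
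$$\lambda(x)=c(x,z),\qquad\phi(x,y)=\min(\Delta,\,H-c(x,y)).$$
For $u<v$, define
$$d(v,u)=\max\big(1,\min(\Delta,\,\lambda(u)-\lambda(v))\big),\qquad d(u,v)=\max\big(1,\ \phi(u,v)+1-d(v,u)\big).\tag{2}$$
Substitution gives $d(z,x)=1$ and $d(x,z)=\min(\Delta,H-\lambda(x))$ for all $x\ne z$.

**LEMMA 6.** *The distances (2) satisfy the triangle inequality.*

PROOF. Consider a path $x\to w\to y$ on distinct points. We may assume that both steps are shorter than $\Delta$. Each such step $a\to b$ has $d(a,b)\ge\lambda(b)-\lambda(a)$. For $a>b$ this is immediate. For $a<b$ with $\lambda(b)>\lambda(a)$, we have $c(a,b)=\lambda(a)$, so $d(a,b)=H-\lambda(a)$.

If $x>y$, adding these bounds for the two steps finishes the proof.

If $x<y$, put $\phi=\phi(x,y)$. One of the steps $a\to b$ has $a<b$ and $c(a,b)\le c(x,y)$. Its length is at least $\min(\phi,\ \phi+1+\lambda(b)-\lambda(a))$. Adding the other step gives at least $\min(\phi,\ \phi+1+\lambda(y)-\lambda(x))$. The maximum of this quantity and 1 is $d(x,y)$. □

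**THEOREM 6.** *For every $k$, ratio $\Delta$ is forced in $p$ passes if $n\ge(10p^2\Delta s)^{p\Delta}$. Hence $\alpha(k,p,\epsilon)\ge1/(p\epsilon)-1$.*

PROOF. In pass $j$, the reference oracle uses (2) with $\lambda$ replaced by $\min(\lambda,(j-1)\Delta)$. Let $Z_i=\{x:\lambda(x)\ge i\}$, which is an interval of the stream.

Call the run lucky if, for some $j$ and some $i$ with $(j-1)\Delta\le i<H$, a point of $Z_{i+1}$ is stored just after $Z_i$ ends in pass $j$. That moment and the memory at that moment are determined by the first $i$ digits of $z$. So the run is lucky with probability at most $pHs/B=1/10$.

Suppose it is not lucky. Then all points stored after pass $j$ have $\lambda\le(j-1)\Delta$. An answer in pass $j$ about $u<v$ can be wrong only if $\lambda(u)>(j-1)\Delta$ and $\lambda(u)\ge\lambda(v)+2$. There are two cases.

- If $v$ is stored at the start of the pass, then $\lambda(v)\le(j-2)\Delta$. Both the true and the truncated difference are at least $\Delta$, so the answer is right.
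- Otherwise, $v$ first becomes available after $Z_{\lambda(u)-1}$ has ended. By then $u$ has been dropped.

So the runs coincide. Every point $x$ stored at the end has $\lambda(x)\le H-\Delta$, and thus $d(x,z)=\Delta$. □

### 4.3 An exponential loss for two centers

We now hide two centers, each of which serves the surroundings of the other. A center then need not be close to its own neighbors in the stream, and distances can double with each step toward it. Nesting this structure $m$ times makes it survive $m$ passes. At the bottom we place the input of Section 4.1, which survives $k-1$ more.

Fix $p\ge k\ge2$ and $h\ge2$. Put $m=p-k+1$ and $\Delta=2^{h-1}$.

**Sites.** A *site* is a tuple $(\sigma,a_m,\dots,a_1)$ with $\sigma\in\{0,1\}$ and $a_j\in[B_j]^h$. Sites are ordered lexicographically. A *$j$-tree* is the set of sites with given $\sigma,a_m,\dots,a_{j+1}$. Thus a 0-tree is one site, and the two $m$-trees are the *halves* of the stream. Set $B_j=KN_j$, where $K=10mhs$ and $N_j$ is the number of $j$-trees. This defines $B_m,\dots,B_1$ in turn.

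For $1\le j\le m$, each $j$-tree has an independent uniform *stage-$j$ secret* in $[B_j]^h$. We use the following notation.

- $\lambda_j(x)$ is the length of the common prefix of $a_j(x)$ with the secret of the $j$-tree of $x$.
- $c_j(x,y)$ is the length of the common prefix of $a_j(x)$ and $a_j(y)$ if $x,y$ lie in the same $j$-tree. Otherwise it is $-1$.
- The *level* of $x$ is the least $j$ with $\lambda_j(x)<h$, or $m+1$ if there is none.

Exactly two sites have level $m+1$: a site $u$ in the first half and a site $v$ in the second.

**Arcs.** A site $x$ of level $\ell$ has two kinds of outgoing arcs.

- For each $j<\ell$, a *free arc* of type $j$ and length 1 goes to every $y$ with $\lambda_j(y)=0$.
- For each $j\le\min(\ell,m)$, a *back arc* of type $j$ goes to every $y<x$ such that $c=c_j(x,y)$ satisfies $c\le h-2$ and $\lambda_j(y)\le c+1$. Its length is $2^{\max(c,0)}$.

An arc of type $j$ ends at a site with $\lambda_j<h$, which has level at most $j$. So types never increase along a path, and no arc enters $u$ or $v$. A cycle would consist of back arcs of one type, so there is no cycle. Also, an arc of type $j$ that is free, or that changes $j$-trees, ends at a site with $\lambda_j=0$.

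Let $d^\circ$ be the shortest-path distance, capped at $\Delta$. Define $e_j$ in the same way using only arcs of type below $j$. Put
$$d_j(x,y)=\begin{cases}\min\big(e_j(x,y),\,2^{\max(c_j(x,y),0)}\big)&\text{if }y<x\text{ and }x\text{ has level at least }j,\\ e_j(x,y)&\text{otherwise.}\end{cases}$$
The function $d_j$ depends only on secrets of stages below $j$.

Call a pair of distinct sites *$j$-regular* if one of them has $\lambda_i=0$ for some $i<j$, or if the earlier one has $\lambda_j\le c_j(x,y)+1$.

**LEMMA 7.** *If $x,y$ is a $j$-regular pair, then $d^\circ(x,y)=d_j(x,y)$.*

PROOF. Let $\ell$ be the level of $x$, and let $c=c_j(x,y)$. If $\ell<j$, both sides equal $e_j(x,y)$. Assume $\ell\ge j$. If $\lambda_i(y)=0$ for some $i<j$, a free arc makes both sides 1. So assume that the earlier site has $\lambda_j\le c+1$.

If $y<x$, then either the back arc of type $j$ from $x$ to $y$ exists or $2^c\ge\Delta$. Hence $d^\circ(x,y)\le d_j(x,y)$. For the converse, take a path from $x$ to $y$ that is shorter than $e_j(x,y)$. We must show that $y<x$ and that the path has length at least $2^{\max(c,0)}$.

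The path visits no site with $\lambda_i=0$ for $i<j$. Otherwise a free arc from $x$ to that site would give a path, no longer than this one, using only types below $j$. So each arc of type below $j$ on the path is a back arc inside a $(j-1)$-tree. The path therefore begins with a nonempty part $P$, made of arcs of type at least $j$, that ends at a site $y'\ge y$ in the $(j-1)$-tree of $y$. In particular $c_j(x,y')=c$.

*Case 1: $P$ consists of back arcs of type $j$.* Then $y\le y'<x$. All sites of $P$ lie between $y'$ and $x$, so each arc has $c_j\ge c$ and length at least $2^{\max(c,0)}$.

*Case 2: $P$ contains some other arc.* Then $\ell>j$, so $\lambda_j(x)=h$. If $y<x$ and $c\le0$, there is nothing to prove. If $y>x$, regularity gives $c\ge h-1\ge1$. So it suffices to show that $P$ has length at least $2^c$ whenever $c\ge1$. For $y>x$ this is a contradiction, because then $2^c\ge\Delta$.

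Let $Q$ be the $j$-tree of $x$. It contains $y'$, and $\lambda_j(y')=c$. No arc of $P$ of type $i>j$ ends in $Q$:

- If $j<i<\ell$, every site of $Q$ has $\lambda_i=h$.
- The arcs of type $\ell$ are back arcs forming an initial part of $P$. Each moves to a strictly earlier $(\ell-1)$-tree, while $Q$ lies in the $(\ell-1)$-tree of $x$.

Take the longest final part of $P$ made of back arcs of type $j$ inside $Q$. Since we are in Case 2, some arc precedes it. That arc has type $j$ and is either free or enters $Q$ from outside. So it has length 1 and ends at a site with $\lambda_j=0$.

From there $\lambda_j$ must rise to $c$. If a back arc $w\to w'$ of type $j$ inside $Q$ raises $\lambda_j$, then $c_j(w,w')=\lambda_j(w)$. It therefore raises $\lambda_j$ by exactly one and has length $2^{\lambda_j(w)}$. The length of $P$ is at least $1+\sum_{i=0}^{c-1}2^i=2^c$. □

**The input.** Replace each site by a *group*, a consecutive copy of the segments $A_k,\dots,A_2$ of Section 4.1 with $B=10pks$. Points inherit the values $\lambda_j$ of their site. An arc between two sites yields *ordinary* arcs between all pairs of their points. So $d^\circ$ extends to points, with value $\Delta$ on distinct points of one group.

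In group $u$ only, choose secrets $o_2,\dots,o_k$ and define ranks as in Section 4.1. Let $o_1$ be the first point of group $v$. Add *extra* arcs of length 1:

- from each $o_l$, $1\le l\le k$, to every other point of rank $l$ in group $u$;
- from $o_1$ to every point of the first half outside group $u$;
- from $o_2$ to every point of the second half except $o_1$.

Let $d$ be the shortest-path distance, capped at $\Delta$. The points $o_1,\dots,o_k$ form a solution of radius 1, and no arc enters any of them.

**LEMMA 8.** *If $(x,y)$ is not an extra arc, then $d(x,y)=d^\circ(x,y)$.*

PROOF. An extra arc can only be the first arc of a path. Consider a path from $x$ to $y$ that starts with one and continues with ordinary arcs. If the extra arc stays inside a group, it can be skipped, since the points of a group have the same ordinary arcs.

Otherwise $x\in\{o_1,o_2\}$ and the extra arc crosses to the other half. The point $y$ is the head of an ordinary arc, so it is outside groups $u$ and $v$. As $(x,y)$ is not extra, $y$ lies in the same half as $x$. The path thus crosses back by an ordinary arc, which ends at a point with some $\lambda_i=0$. But $x$ has a free arc to that point. □

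**THEOREM 7.** *For $p\ge k\ge2$ and $\epsilon<1/k$,*
$$\log_2\alpha(k,p,\epsilon)\ \ge\ (1/\epsilon-k)^{1/(p-k+1)}-3.$$

PROOF. We show that the input above forces ratio $\Delta$.

*The reference run.* In pass $j\le m$, the oracle answers $d_j$ across groups and $\Delta$ inside a group. In pass $m+i$, for $1\le i<k$, it answers $d^\circ$, except that it answers 1 on:

- the pairs $(o_l,y)$, with $y$ in group $u$, on which pass $i$ of Section 4.1 answers 1;
- the extra arcs from $o_1$ to points outside group $u$;
- the extra arcs from $o_2$ into the second half, if $i\ge2$.

Call the run lucky if either of the following happens.

(a) For some $j\le m$, some $j$-tree and some $0\le i<h$: in pass $j$, just after the last point of that tree with $\lambda_j\ge i$, a point of the tree with $\lambda_j>i$ is stored.

(b) In some pass $j\le p$, a point of group $u$ of rank above $\max(1,j-m)$ is stored just after its segment ends.

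The run through pass $j\le m$ is independent of the stage-$j$ secrets. Conditioning on the first $i$ digits of the tree's secret, we see that (a) has probability at most $\sum_jN_jhs/B_j=1/10$. Likewise, the run through pass $j$ is independent of digit number $\max(1,j-m)$ of each $o_l$. So (b) has probability at most $pks/B=1/10$. Suppose the run is not lucky.

*Passes $j\le m$.* By (a) with $i=0$, every point stored after pass $j$ has $\lambda_j=0$. Let $x<y$ be points of different groups that meet in pass $j$. If $y$ was stored at the start of the pass, then $\lambda_{j-1}(y)=0$. Otherwise $x$ is stored when $y$ arrives, and (a) gives $\lambda_j(x)\le c_j(x,y)+1$. So the pair is $j$-regular, and by Lemma 7 the oracle reports $d^\circ$.

By Lemma 8, it remains to check the extra arcs. Suppose an extra arc between the halves joins a $j$-regular pair. Its tail has all $\lambda_i=h$, and $c_j=-1$, so its head has some $\lambda_i=0$. Then $d^\circ$ is already 1. An extra arc inside group $u$ joins two points of rank at least 2 in different segments, and by (b) these do not meet. So all answers are correct.

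*Passes $m+i$.* At the start of pass $m+1$, neither $o_1$ nor any point of rank at least 2 is stored. The point $o_1$ arrives after group $u$. So the argument of Theorem 5 rules out wrong answers on pairs $(o_l,y)$ with $y$ in group $u$.

The only other possible error is on a pair $(o_2,y)$ in pass $m+1$, with $y$ in the second half. By (b), $o_2$ is dropped by the end of its segment. It can meet $y$ only if $y$ was stored at the start of the pass. Then $\lambda_m(y)=0$ and $d^\circ(o_2,y)=1$, so the answer is correct.

The two runs therefore coincide. By (b), $o_k$ is not stored after pass $p=m+k-1$. No arc enters $o_k$, so ratio $\Delta$ is forced.

*Size.* We have $N_m=2$ and $KN_{j-1}=(KN_j)^{h+1}$. So there are $(2K)^{(h+1)^m}/K$ sites, each with at most $2B^{k-1}$ points. For fixed $k,p,h$, the input has $O(s^{(h+1)^m+k-2})$ points.

Take $h+1=\lfloor(1/\epsilon-k)^{1/m}\rfloor$. If this gives $h<2$, the theorem is trivial. Otherwise, for $s\le n^\epsilon$ and large $n$, the input has at most $n$ points, and $\log_2\Delta=h-1\ge(1/\epsilon-k)^{1/m}-3$. □
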